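\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{xspace}
\usepackage{hyperref}

\newcommand{\K}{\mathcal{K}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\xav}{\bar{x}}
\newcommand{\xof}{\widetilde{x}}
\newcommand{\lr}[2]{\langle #1,#2\rangle}
\newcommand{\OFTL}{\textsc{OptimisticFTL}\xspace}
\newcommand{\MD}{\textsc{MirrorDescent}\xspace}
\newcommand{\FW}{\textsc{FrankWolfe}\xspace}
\newcommand{\HB}{\textsc{HeavyBall}\xspace}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Acceleration through a Linear Tilt}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the theorem of Wang and Abernethy that optimistic no-regret dynamics minimize a smooth convex function at the rate $O(1/T^2)$. In this paper we give a short proof of it for arbitrary weights, norms, constraint sets, Bregman divergences and non-increasing step sizes. After adding a suitable affine function to a rescaled copy of the objective, each round of the dynamics becomes a plain linear minimization step. The theorem then follows by comparing two values of this one function. The proof needs no equilibrium argument, no regret bound and no lemma about \MD, and it extends directly to composite objectives.
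\end{abstract}

\section{Introduction}

Among the oldest tools in convex optimization is \emph{linear minimization}, the basic step of the \FW method \cite{FW56}. Given a convex function $F$ with $M$-Lipschitz gradient and a point $u$, one moves to a point $v$ that minimizes the tangent of $F$ at $u$ over the feasible set $\K$. The tangent lies below $F$ everywhere and is accurate near $u$, so
\begin{equation}\label{eq:fw}
F(v)\le F(w)+M\|v-u\|^2\qquad\text{for every } w\in\K .
\end{equation}
This estimate gives the familiar $O(1/T)$ rate of \FW. It seems too crude to give the $O(1/T^2)$ rate of Nesterov's method \cite{N83}, since nothing in it pays for the last term.

Wang and Abernethy \cite{WA18} obtain the faster rate from a zero-sum game in which one player runs \OFTL and the other runs \MD. Their main result \cite[Theorem~2]{WA18} bounds the optimization error for every choice of weights. Its proof passes from the error to an approximate equilibrium, and from the equilibrium to two regrets. Each regret is then bounded separately, and the quadratic terms in the two bounds offset each other.

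In the present work we show that \eqref{eq:fw} is already enough, if it is applied to the right function. The reason is that the difference of two Bregman divergences generated by the same function is \emph{affine}. Adding such a difference to a convex function, which we call \emph{tilting} it, changes neither its convexity nor its smoothness constant.
\begin{enumerate}
\item We show that each round of the dynamics is a linear minimization step on a tilted function, and that \eqref{eq:fw} for this function gives the full theorem of \cite{WA18}, with the same constants.
\item We note that, for the parameters giving the $O(1/T^2)$ rate, the bound on the iterates assumed in that theorem holds automatically.
\item We show that the same function handles composite objectives.
\end{enumerate}

\textbf{Related works:}
A game interpretation of acceleration also appears in \cite{LZ18}, and the framework of \cite{WA18} is developed further in \cite{WAL21}. The papers \cite{C19,KLBC19,JRGS20} analyze related methods through online-to-batch conversions. \cite{YZZ25} removes the game from the analysis of the iteration studied here, but still splits the error into a regret and an optimism term. Potential-function proofs can be found in \cite{BG19,A20}. \cite{GP18} obtains \FW as the case of a Bregman method whose regularizer vanishes; our reduction goes in the other direction.

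Two earlier arguments are closest to ours. The first is the direct analysis of Tseng \cite{T08}, which builds on Auslender and Teboulle \cite{AT06}. It is the shortest earlier route to the theorem that we know, and we compare with it at the end of Section~\ref{sec:main}. The second is that of Doikov and Nesterov \cite{DN20}. We take from them the rescaled (``contracted'') objective, its smoothness constant, and its upper bound by convexity. Their method minimizes this objective plus one Bregman divergence, either exactly or by an inner loop. The fact that a difference of divergences is affine is also classical, being a form of the three-point identity of Chen and Teboulle \cite{CT93}. The step we have not seen before is to put that difference inside the contracted objective, so that the explicit accelerated update falls under \eqref{eq:fw}.

\section{Preliminaries}\label{sec:pre}

\paragraph{Smoothness and divergences.}
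Fix a norm $\|\cdot\|$ on $\reals^d$ with dual norm $\|\cdot\|_*$. We call a differentiable function $F$ \emph{$M$-smooth} if $\|\nabla F(u)-\nabla F(v)\|_*\le M\|u-v\|$ for all $u,v$. Throughout, $f:\reals^d\to\reals$ is convex and $L$-smooth, $\K\subseteq\reals^d$ is convex, and $x^*$ minimizes $f$ over $\K$. A differentiable regularizer $\phi$ defines the Bregman divergence
\[
V_c(x):=\phi(x)-\phi(c)-\lr{\nabla\phi(c)}{x-c}.
\]
We take $\phi$ to be $1$-strongly convex, that is, $V_c(x)\ge\frac12\|x-c\|^2$ for $c,x\in\K$.

\paragraph{The optimistic dynamics.}
Given weights $\alpha_t>0$, write $A_t:=\sum_{s=1}^t\alpha_s$, with $A_0=0$. We study Algorithm~\ref{alg:main}, in which $\xav_t$ is the weighted average of $x_1,\dots,x_t$. As in \cite{WA18}, the minimum in line~4 is understood to be attained, which is the case when $\K$ is closed.

\begin{algorithm}[h]
\caption{\OFTL against \MD, written out}\label{alg:main}
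\begin{algorithmic}[1]
\STATE Input: $x_0=\xav_0\in\K$, weights $\alpha_t>0$, step sizes $\gamma_t>0$.
\FOR{$t=1,\dots,T$}
\STATE $y_t=\nabla f(\xof_t)$, where $\xof_t=(A_{t-1}\xav_{t-1}+\alpha_tx_{t-1})/A_t$.
\STATE $x_t=\argmin_{x\in\K}\ \alpha_t\lr{y_t}{x}+\frac1{\gamma_t}V_{x_{t-1}}(x)$.
\STATE $\xav_t=(A_{t-1}\xav_{t-1}+\alpha_tx_t)/A_t$.
\ENDFOR
\STATE Output $\xav_T$.
\end{algorithmic}
\end{algorithm}

This is exactly the procedure in \cite[Theorem~2]{WA18}. Line~4 is its \MD update. Its \OFTL player has losses $\ell_s(y)=f^*(y)-\lr{x_s}{y}$ for $s\ge0$, where $f^*(y)=\sup_x\{\lr{x}{y}-f(x)\}$, and chooses $y_t$ to minimize
\[
\textstyle\alpha_t\ell_{t-1}(y)+\sum_{s=1}^{t-1}\alpha_s\ell_s(y)=A_t\sup_x\{\lr{x-\xof_t}{y}-f(x)\}.
\]
The supremum is at least $-f(\xof_t)$, with equality exactly when it is attained at $x=\xof_t$, that is, when $y=\nabla f(\xof_t)$. This is line~3. We will not use the game or the conjugate again.

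\section{A Proof of the Accelerated Rate via Tilting}\label{sec:main}

\subsection{Analysis of a linear minimization step}

We first prove the standard estimate behind \eqref{eq:fw}.

\begin{lemma}\label{lem:fw}
If $F$ is convex and $M$-smooth, then for all $u,v,w$,
\[
F(v)-F(w)\le\lr{\nabla F(u)}{v-w}+M\|v-u\|^2.
\]
\end{lemma}

\begin{proof}
Bounding $F(v)-F(u)$ and $F(u)-F(w)$ by convexity gives
\[
F(v)-F(w)\le\lr{\nabla F(v)}{v-u}+\lr{\nabla F(u)}{u-w}.
\]
By smoothness, replacing $\nabla F(v)$ with $\nabla F(u)$ costs at most $M\|v-u\|^2$.
\end{proof}

\subsection{Convergence rate of the dynamics}

\begin{theorem}[{\cite[Theorem~2]{WA18}}]\label{thm:main}
Run Algorithm~\ref{alg:main} with any positive weights $\{\alpha_t\}$ and any non-increasing positive step sizes $\{\gamma_t\}$. If $V_{x_t}(x^*)\le D$ for $t=0,\dots,T$, then
\begin{equation}\label{eq:main}
f(\xav_T)-f(x^*)\le\frac1{A_T}\left(\frac D{\gamma_T}+\sum_{t=1}^T\Big(\frac{\alpha_t^2}{A_t}L-\frac1{2\gamma_t}\Big)\|x_t-x_{t-1}\|^2\right).
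\end{equation}
\end{theorem}

\begin{proof}
We may assume $f(x^*)=0$. Let $L_t:=L\alpha_t^2/A_t$ and
\[
F_t(x):=A_t\,f\Big(\frac{A_{t-1}\xav_{t-1}+\alpha_tx}{A_t}\Big)+\frac{V_{x_{t-1}}(x)-V_{x_t}(x)}{\gamma_t}.
\]
The second term is affine, because $\phi(x)$ cancels. So $F_t$ is convex and, by the chain rule, $L_t$-smooth, with
\[
\nabla F_t(x_{t-1})=\alpha_ty_t+\frac{\nabla\phi(x_t)-\nabla\phi(x_{t-1})}{\gamma_t}.
\]
This vector is also the gradient of the objective in line~4 at its minimizer $x_t$. Hence $\lr{\nabla F_t(x_{t-1})}{x_t-x^*}\le0$, and Lemma~\ref{lem:fw} gives
\begin{equation}\label{eq:key}
F_t(x_t)\le F_t(x^*)+L_t\|x_t-x_{t-1}\|^2.
\end{equation}
Now read off the two values. The first term of $F_t$ equals $A_tf(\xav_t)$ at $x_t$, and by convexity it is at most $A_{t-1}f(\xav_{t-1})$ at $x^*$. The second term at $x_t$ is $V_{x_{t-1}}(x_t)/\gamma_t\ge\|x_t-x_{t-1}\|^2/(2\gamma_t)$. Therefore
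\begin{equation}\label{eq:step}
A_tf(\xav_t)-A_{t-1}f(\xav_{t-1})\le\frac{V_{x_{t-1}}(x^*)-V_{x_t}(x^*)}{\gamma_t}+\Big(L_t-\frac1{2\gamma_t}\Big)\|x_t-x_{t-1}\|^2.
\end{equation}
With $r_t:=D-V_{x_t}(x^*)\in[0,D]$ and $\gamma_0:=\gamma_1$, the first term on the right is $(r_t-r_{t-1})/\gamma_t\le r_t/\gamma_t-r_{t-1}/\gamma_{t-1}$. Summing over $t$ gives \eqref{eq:main}.
\end{proof}

The fast rate follows by making the last term of \eqref{eq:step} non-positive. The next statement is \cite[Corollary~1]{WA18}, except that the usual potential argument (see, e.g., \cite{T08,BG19}) lets us assume the bound $D$ only at the starting point.

\begin{corollary}\label{cor:rate}
Let $\alpha_t=t$, and let $\{\gamma_t\}$ be non-increasing with $\frac1{CL}\le\gamma_t\le\frac1{4L}$ for a constant $C\ge4$. If $V_{x_0}(x^*)\le D$, then $V_{x_t}(x^*)\le D$ for all $t$, and
\[
f(\xav_T)-f(x^*)\le\frac{2CLD}{T^2}.
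\]
\end{corollary}

\begin{proof}
Again let $f(x^*)=0$, so that $f(\xav_t)\ge0$ because $\xav_t\in\K$. Since $A_t=t(t+1)/2$, we have $L_t\le2L\le\frac1{2\gamma_t}$. Multiplying \eqref{eq:step} by $\gamma_t$ and using $\gamma_t\le\gamma_{t-1}$ shows that $\gamma_tA_tf(\xav_t)+V_{x_t}(x^*)$ is non-increasing in $t$. Both summands are non-negative, so each is at most $V_{x_0}(x^*)\le D$. Finally, $\gamma_TA_T\ge T^2/(2CL)$.
\end{proof}

\textbf{Remark (the role of optimism):}
The argument is easiest to picture when $\K=\reals^d$. Then $\nabla F_t(x_{t-1})=0$, so the old iterate $x_{t-1}$ \emph{minimizes} $F_t$. It therefore does at least as well as $x^*$, and \eqref{eq:key} says that the new iterate is only quadratically worse. Optimism decides where this minimizer lies. If line~3 uses another guess $m_t$ in place of $x_{t-1}$, the same proof with $u=m_t$ has the error term $L_t\|x_t-m_t\|^2$, while the tilt still contributes $-\frac1{2\gamma_t}\|x_t-x_{t-1}\|^2$. The optimistic guess $m_t=x_{t-1}$ makes the two distances equal. The guess $m_t=\xav_{t-1}$, which gives \HB \cite{WA18}, in general does not.

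\medskip
\textbf{Remark (comparison with earlier proofs):}
The proof in \cite{WA18} uses Lemmas~1--4 and Theorem~1 of that paper, together with the proximal inequality
\begin{equation}\label{eq:prox}
\gamma_t\alpha_t\lr{y_t}{x_t-x^*}\le V_{x_{t-1}}(x^*)-V_{x_t}(x^*)-V_{x_{t-1}}(x_t).
\end{equation}
Tseng's argument \cite{T08} needs two preliminary results, the descent lemma and \eqref{eq:prox}. In our notation, it bounds $f(\xav_t)$ using the tangent of $f$ at $\xof_t$, converts $\xav_t-\xof_t$ into $x_t-x_{t-1}$, splits the tangent between $\xav_{t-1}$ and $x_t$, applies \eqref{eq:prox} to the second piece, and returns from the tangent to $f$ in each piece.

Here that chain is replaced by a single use of Lemma~\ref{lem:fw}. Inequality \eqref{eq:prox} is never derived, and no inner product has to be rewritten in terms of divergences: the three divergences appear as the values of the tilt at $x_t$ and $x^*$. The underlying convexity facts are the same in both proofs, so the gain is a shorter argument and not a sharper estimate. Tseng's argument has $L/2$ in place of $L$ in \eqref{eq:main}. So does ours if, in Lemma~\ref{lem:fw}, we bound $F(v)-F(u)$ by
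\[
\textstyle\int_0^1\lr{\nabla F(u+s(v-u))}{v-u}\,ds\le\lr{\nabla F(u)}{v-u}+\frac M2\|v-u\|^2 .
\]

\section{The classical accelerated methods follow from the same proof}

\subsection{Nesterov's (1983) method}

For completeness we check the identification made in \cite{WA18}. Take $\K=\reals^d$, the Euclidean norm, $\phi=\frac12\|\cdot\|_2^2$, $\alpha_t=t$ and $\gamma_t=\frac{t+1}{8Lt}$. Line~4 reads $x_t=x_{t-1}-\gamma_t\alpha_ty_t$, and line~5 gives $\alpha_t(x_t-\xav_t)=A_{t-1}(\xav_t-\xav_{t-1})$. Thus
\begin{align*}
\xav_t&=\xof_t+\tfrac{\alpha_t}{A_t}(x_t-x_{t-1})=\xof_t-\tfrac1{4L}\nabla f(\xof_t),\\
\xof_{t+1}&=\xav_t+\tfrac{\alpha_{t+1}}{A_{t+1}}(x_t-\xav_t)=\xav_t+\tfrac{t-1}{t+2}(\xav_t-\xav_{t-1}),
\end{align*}
which is Nesterov's method with step size $\frac1{4L}$. Corollary~\ref{cor:rate} with $C=8$ gives $f(\xav_T)-f(x^*)\le8L\|x_0-x^*\|_2^2/T^2$, with no assumption on the iterates.

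\subsection{The accelerated proximal method}

Let $\psi:\K\to\reals$ be convex, but not necessarily differentiable, and let $x^*$ now minimize $f+\psi$ over $\K$. The following statement covers the composite method of \cite[Section~5]{WA18}.

\begin{theorem}
Add $\alpha_t\psi(x)$ to the objective in line~4 of Algorithm~\ref{alg:main}, and suppose that the minimum is attained. Under the hypotheses of Theorem~\ref{thm:main}, the bound \eqref{eq:main} holds with $f+\psi$ in place of $f$ on the left.
\end{theorem}

\begin{proof}
Assume $f(x^*)=\psi(x^*)=0$, and keep the same $F_t$. Compare the new objective at $x_t$ and at $x_t+s(x^*-x_t)$, use the convexity of $\psi$, divide by $s$, and let $s\downarrow0$. This gives
\[
\lr{\nabla F_t(x_{t-1})}{x_t-x^*}\le-\alpha_t\psi(x_t).
\]
The proof of Theorem~\ref{thm:main} never used that $x^*$ minimizes $f$, so \eqref{eq:key} and \eqref{eq:step} hold with $\alpha_t\psi(x_t)$ added on the left. Sum as before, and use Jensen's inequality $A_T\psi(\xav_T)\le\sum_{t=1}^T\alpha_t\psi(x_t)$.
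\end{proof}

\end{document}
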